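# LMS-2: A convergence proof that is almost as short as the one for LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the theorem of Yao, Bhatnagar and Szepesvári that LMS-2, a two-timescale algorithm for linear prediction, converges with probability one. Existing arguments go through the ODE method or through Lyapunov estimates for singularly perturbed systems. We observe that one step of LMS-2 is exactly one step of ordinary LMS, followed by the formation of two affine combinations. A norm identity accounts for both combinations and leaves no error term to be estimated. The theorem then follows from the usual one-step bound for LMS and the convergence of nonnegative supermartingales. The same calculation proves the constant step-size bound announced in the original paper.**

## I. INTRODUCTION

Suppose that i.i.d. pairs $(\phi_t,y_t)\in\mathbb R^d\times\mathbb R$, $t\ge0$, arrive one at a time, and that we want the best linear predictor of $y_t$ from $\phi_t$. Its weight vector is

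$$\theta_*=\Phi^{-1}\mathbb E[y_t\phi_t],\qquad \Phi=\mathbb E[\phi_t\phi_t'].$$

Yao, Bhatnagar and Szepesvári [14] proposed to estimate $\theta_*$ by the LMS-2 algorithm,

$$u_{t+1}=u_t+\beta_t\,(y_t-\phi_t'\theta_t-\phi_t'u_t)\,\phi_t,\tag{1}$$

$$\theta_{t+1}=\theta_t+\alpha_tu_{t+1}.\tag{2}$$

The vector $u_t$ learns the Newton direction on a fast timescale, at the $O(d)$ cost of the least mean square (LMS) rule. The main theorem of [14] states that $\theta_t\to\theta_*$ with probability one (w.p.1).

One way to approach this theorem is through ordinary differential equations (ODEs). The argument in [14] combines Borkar's two-timescale theorem [3], which presupposes bounded iterates, with the stability theorem of Borkar and Meyn [4]. The latter is applied to each recursion separately, with the other variable frozen or at equilibrium. Stability criteria for coupled recursions came later, from Lakshminarayanan and Bhatnagar [7] and, for Markov noise, from Mahadevan et al. [8]. Their proofs compare rescaled iterates with limiting ODEs on both timescales.

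A more direct way is to combine Lyapunov functions for the slow and fast errors, as Saberi and Khalil [10] did for singularly perturbed ODEs. Gupta, Srikant and Ying [6] use such a function for constant step-sizes. Doan [5] obtains convergence from the Robbins–Siegmund theorem [9], under conditions that include $\sum_t\alpha_t^2/\beta_t<\infty$ in our notation. Vidyasagar [12] needs no such condition. His result covers LMS-2 if $u_{t+1}$ in (2) is treated as a biased, noisy measurement of $u_t$. This is the simplest earlier route that we know, and the closest to ours.

Here we ask how much more than the analysis of plain LMS is really needed. The answer is one algebraic identity. Section III-B compares the resulting proof with that of [12].

## II. A NEW FORM OF THE ALGORITHM

The prediction error in (1) depends on the two weight vectors only through their sum. It is therefore natural to follow this sum, and to record it also *between* the updates (1) and (2). Put

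$$e_t=\theta_t-\theta_*,\qquad w_t=e_t+u_t,\qquad z_t=e_t+u_{t+1},$$

and let $\xi_t=(y_t-\phi_t'\theta_*)\phi_t$. By the definition of $\theta_*$, we have $\mathbb E[\xi_t]=0$. Adding $e_t$ to both sides of (1) gives

$$z_t=w_t+\beta_t(\xi_t-\phi_t\phi_t'w_t).\tag{3}$$

Since $u_{t+1}=z_t-e_t$, update (2) gives

$$e_{t+1}=(1-\alpha_t)e_t+\alpha_tz_t,\qquad w_{t+1}=-\alpha_te_t+(1+\alpha_t)z_t.\tag{4}$$

Equation (3) is the error recursion of ordinary LMS, and contains neither $e_t$ nor $\alpha_t$. Equation (4) contains neither the data nor $\beta_t$. It picks two points on the line through $e_t$ and $z_t$, one by interpolation and one by extrapolation. For the squared norm, interpolation gains a multiple of $\|z_t-e_t\|^2$, while extrapolation loses a slightly larger multiple. The idea of the proof is to count the interpolated point twice, so that the gain covers the loss.

## III. THEORY

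The setting is that of [14].

**Assumption 1** The pairs $(\phi_t,y_t)$ are i.i.d., $\|\phi_t\|\le R$ for a constant $R$, and $\sigma^2:=\mathbb E\|\xi_t\|^2<\infty$.

**Assumption 2** $\Phi$ is invertible.

**Assumption 3(i): Diminishing Step-Sizes** The nonnegative numbers $\alpha_t,\beta_t$ obey

$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad\alpha_t=o(\beta_t).$$

**Assumption 3(ii): Constant Step-Sizes** For every $t$, $\alpha_t=\bar\alpha>0$ and $\beta_t=\bar\beta>0$.

*Remarks:*

1) The condition $\sigma^2<\infty$ is not a new restriction. Although Assumption 1 of [14] does not list it, that paper assumes finite noise variance in its problem statement and uses $\sigma^2<\infty$ to bound its martingale differences. Section IV shows that the theorem is false if the condition is dropped.
2) Let $\lambda$ be the smallest eigenvalue of $\Phi$. Since $x'\Phi x=\mathbb E(\phi_t'x)^2$, Assumptions 1 and 2 give $0<\lambda\le R^2$.
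3) The initial vectors $\theta_0,u_0$ are arbitrary and fixed. By induction, all iterates are square integrable. We write $\mathbb E_t$ for expectation given $(\phi_s,y_s)$, $s<t$. These observations determine $e_t$ and $w_t$.
4) The only outside result used for Theorem 1 is Doob's: *a nonnegative supermartingale converges to a finite limit w.p.1* (see Chapter 11 of [13]).

### A. Convergence Analysis

**Theorem 1** (Theorem 1 of [14]) Under Assumptions 1, 2 and 3(i), the LMS-2 iterates satisfy $\theta_t\to\theta_*$ and $u_t\to0$ w.p.1.

**Proof** Choose $T$ such that

$$2R^2\beta_t\le1,\qquad4\alpha_t\le\lambda\beta_t\tag{5}$$

for all $t\ge T$, and consider only such $t$. In particular, $\alpha_t\le1/8$.

We start with the LMS step. Square (3), and use $\mathbb E_t[\xi_t]=0$ and $\|\xi_t-\phi_t\phi_t'w_t\|^2\le2\|\xi_t\|^2+2R^2(\phi_t'w_t)^2$. This gives

$$\begin{aligned}\mathbb E_t\|z_t\|^2&\le\|w_t\|^2-2\beta_t(1-R^2\beta_t)\,w_t'\Phi w_t+2\sigma^2\beta_t^2\\&\le(1-\lambda\beta_t)\|w_t\|^2+2\sigma^2\beta_t^2.\end{aligned}\tag{6}$$

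Next, let $V_t=2\|e_t\|^2+\|w_t\|^2$. For all vectors $e,z$ and every real $a$,

$$\|(1-a)e+az\|^2=(1-a)\|e\|^2+a\|z\|^2-a(1-a)\|z-e\|^2.$$

Applying this to (4), with $a=\alpha_t$ and with $a=1+\alpha_t$, we obtain

$$V_{t+1}=(2-3\alpha_t)\|e_t\|^2+(1+3\alpha_t)\|z_t\|^2-\alpha_t(1-3\alpha_t)\|z_t-e_t\|^2.\tag{7}$$

Drop the last term, which is nonpositive, and insert (6). As $(1+3\alpha_t)(1-\lambda\beta_t)\le(1+3\alpha_t)(1-4\alpha_t)\le1-\alpha_t$, the result is

$$\mathbb E_t[V_{t+1}]\le(1-\alpha_t)V_t+3\sigma^2\beta_t^2.\tag{8}$$

Therefore

$$V_t+\sum_{s=T}^{t-1}\alpha_sV_s+3\sigma^2\sum_{s=t}^\infty\beta_s^2,\qquad t\ge T,$$

is a nonnegative supermartingale, and has a finite limit w.p.1. On this event the middle term is nondecreasing and bounded, so it converges. The last term tends to zero, so $V_t$ converges too. Its limit must be zero, because $\sum_s\alpha_sV_s<\infty$ while $\sum_s\alpha_s=\infty$. Thus $e_t\to0$ and $u_t=w_t-e_t\to0$. ∎

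Nothing below is needed for Theorem 1. We turn to Theorem 2 of [14], whose proof was deferred there to a longer version. It bounds the error probability by $b_1(\epsilon)\bar\beta+b_2(\epsilon)\bar\alpha/\bar\beta$. With constants independent of the step-sizes, this has to be read as a statement about large $t$, since $\theta_0$ may be far from $\theta_*$.

**Theorem 2** Suppose that Assumptions 1, 2 and 3(ii) are in force and that $2R^2\bar\beta\le1$. Then, for each $\epsilon>0$,

$$\limsup_{t\to\infty}P(\|\theta_t-\theta_*\|>\epsilon)\le\frac{4\sigma^2}{\lambda\epsilon^2}\,\bar\beta+\frac{10}{\lambda}\,\frac{\bar\alpha}{\bar\beta}.$$

If $10\bar\alpha\le\lambda\bar\beta$, the second term can be omitted.

**Proof** We may assume $10\bar\alpha\le\lambda\bar\beta$, since otherwise the second term exceeds one. Then (5), and hence (6) and (8), hold for all $t$. Let $A$, $B$ and $C$ be the upper limits of $(\mathbb E\|e_t\|^2)^{1/2}$, $(\mathbb E\|w_t\|^2)^{1/2}$ and $(\mathbb E\|z_t\|^2)^{1/2}$, respectively. They are finite by (8) and (6).

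The triangle inequality in (4) gives $A\le(1-\bar\alpha)A+\bar\alpha C$ and $B\le\bar\alpha A+(1+\bar\alpha)C$. Hence $A\le C$ and $B\le(1+2\bar\alpha)C$. Since $(1+2\bar\alpha)^2\le1+5\bar\alpha\le1+\lambda\bar\beta/2$, inequality (6) yields

$$C^2\le(1-\lambda\bar\beta)B^2+2\sigma^2\bar\beta^2\le(1-\lambda\bar\beta/2)C^2+2\sigma^2\bar\beta^2.$$

So $A^2\le C^2\le4\sigma^2\bar\beta/\lambda$, and Markov's inequality finishes the proof. ∎

### B. A Discussion on the Earlier Proofs

Several ingredients above are borrowed. The variable $w_t$ is the customary tracking error of two-timescale analysis, and $V_t$ belongs to the family of composite Lyapunov functions in [10], [6], [12]. Inequality (6) is the standard stochastic gradient estimate (see, e.g., [1]). The norm identity is classical (see Chapter 2 of [2]). The passage from (8) to convergence is an easy case of the argument of Robbins and Siegmund [9]. The form (4) is in the spirit of the moving-average description of momentum methods used by Sebbouh, Gower and Defazio [11].

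What we add is the split at $z_t$ and the resulting identity (7). To see what they save, consider the route of [12]. It first bounds the interaction between the two Lyapunov functions along the singularly perturbed ODE. It then shows that a $2\times2$ matrix depending on the timescale ratio is positive definite. Finally it passes to the noisy recursion and applies the Robbins–Siegmund theorem.

Some of that work is the price of a much more general theorem, but specializing to LMS-2 does not remove all of it. With $\zeta_t=\xi_t-\phi_t\phi_t'w_t$, the recursion to be analyzed on that route is

$$\begin{aligned}e_{t+1}&=e_t+\alpha_t(w_t-e_t)+\alpha_t\beta_t\zeta_t,\\w_{t+1}&=w_t+\alpha_t(w_t-e_t)+(1+\alpha_t)\beta_t\zeta_t.\end{aligned}$$

Both lines contain noise, and both have a bias of order $\alpha_t\beta_t$ relative to the ODE. Expanding the Lyapunov function about $(e_t,w_t)$ produces state-dependent remainders of orders $\alpha_t^2$, $\alpha_t\beta_t$ and $\beta_t^2$. Each must be bounded by a summable multiple of $1+V_t$.

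In (7), by contrast, the whole interaction between the timescales is computed exactly, and the only term involving both $e_t$ and $z_t$ has the favorable sign. The noise is estimated once, in (6), just as it would be for LMS alone. The outcome (8) is a true contraction up to a deterministic summable term, so Doob's theorem applies directly. No ODE appears, and boundedness needs no separate argument.

## IV. A HEAVY-TAILED EXAMPLE

We now justify Remark 1 by showing that no moment of order below two can replace the finite variance. Take $d=1$, $\phi_t=1$ and any $q\in(1,2)$. Let $y_t$ be symmetric, with $P(|y_t|>r)=r^{-q}$ for $r\ge1$. All moments of order below $q$ are finite, and $\theta_*=0$. The step-sizes

$$\alpha_t=(t+1)^{-1/q},\qquad\beta_t=(t+1)^{-p},\qquad 1/2<p<1/q,$$

satisfy Assumption 3(i).

First consider the effect of a single observation. By linearity, adding one to $y_s$ changes $(\theta_t,u_t)$ by a deterministic amount $(g_t,h_t)$, which is zero for $t\le s$. We have $h_{s+1}=\beta_s$ and

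$$g_{t+1}=g_t+\alpha_th_{t+1}\quad(t\ge s),\qquad h_{t+1}=(1-\beta_t)h_t-\beta_tg_t\quad(t>s).$$

We claim that $\sup_t|g_t|\ge\alpha_s/16$. If not, then $|g_t|\le\beta_s$ for all $t$. Induction gives $|h_t|\le\beta_s$, and so $|h_{t+1}-h_t|\le2\beta_s^2$ for $t>s$. Let $m=\lfloor1/(4\beta_s)\rfloor\le s+1$. For $s\le t\le s+m$ we then have $h_{t+1}\ge\beta_s/2$ and $\alpha_t\ge\alpha_s/2$. Hence $g_{s+m+1}\ge(m+1)\alpha_s\beta_s/4\ge\alpha_s/16$, a contradiction.

Now fix $n$, and let $\tau$ be the first $s\ge n$ with $\alpha_s|y_s|>1$. These events are independent with probabilities $1/(s+1)$, so $\tau<\infty$ w.p.1. Since $\tau$ depends only on the magnitudes of the observations, reversing the sign of $y_\tau$ preserves the law of the data. By the claim, the original and modified values of $\theta_t$ differ by more than $1/8$ at some $t\ge n$. At least one of them then exceeds $1/16$ in absolute value. Therefore

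$$P\Big(\sup_{t\ge n}|\theta_t|>1/16\Big)\ge1/2\qquad\text{for every }n,$$

which rules out $\theta_t\to0$ w.p.1.

## V. CONCLUSIONS

Once LMS-2 is viewed between its two updates, its convergence follows from the LMS estimate (6) and the identity (7). The proof covers every step-size schedule allowed in [14], with no monotonicity or regularity requirement. It also shows that the timescales need not separate completely, since $\alpha_t=o(\beta_t)$ was used only to ensure that $\alpha_t\le\lambda\beta_t/4$ eventually. Identity (7) holds on every sample path and does not depend on how $z_t$ was produced, so it may also be useful when the inner LMS step is replaced by another learning rule.
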